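# Comparing Structured Probability Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to compare two $M\times M$ probability matrices of rank at most $R$. Huang, Kakade, Kong and Valiant showed that for constant $R\ge2$, testing and learning both take $\Theta(M)$ samples, and asked when structure makes testing the easier task. We determine the dependence on rank and accuracy for two basic problems. First, deciding whether two such matrices are equal or $\epsilon$-far in $\ell_1$ takes
$$\Theta\!\left(MR^{1/3}/\epsilon^{4/3}+M/\epsilon^2\right)$$
samples, for every $2\le R\le M$. The lower bound holds for topic models, and a polynomial time tester attains it for all matrices of rank at most $R$. Second, estimating the distance to within $\epsilon$ takes $\Theta(MR/\epsilon^2)$ samples, as many as learning, whenever $2\le R\le M^{1/2-\delta}$ and $\epsilon\le c_\delta/\sqrt{\min(R,\log M)}$. This holds even if one matrix is known to be uniform. Both lower bounds are information theoretic and tight up to constant factors.

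## 1 Introduction

Suppose that two corpora over a vocabulary of $M$ words have been reduced to their bigram counts, and that each count matrix was sampled from a probability matrix of rank at most $R$. How much text is needed to decide whether the two underlying matrices are the same? How much is needed to say how far apart they are? Is either task cheaper than recovering the matrices?

Huang, Kakade, Kong and Valiant [HKKV] recover a positive semidefinite (p.s.d.) probability matrix of constant rank from $O(M)$ samples. They observe that from rank 2 onward even the simplest tests need $\Omega(M)$ samples, and they ask which structured settings allow testing to beat learning. Their lower bound does not grow with $R$, while the cost of learning is proportional to $MR$ [JO]. We ask how far that lower bound can be raised.

The answer depends on the task. For testing equality it can be raised by a factor $R^{1/3}$, and no further. Counting parameters does not predict this rate: an unstructured distribution with $MR$ parameters needs only $(MR)^{2/3}$ samples. For accurately estimating a distance, the lower bound can be raised all the way to the cost of learning.

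### 1.1 Problem Formulation

- A *probability matrix* is a nonnegative $M\times M$ matrix whose entries sum to 1. A sample from $B$ is a pair $(i,j)$, drawn with probability $B_{ij}$.
- In *closeness testing* we receive independent samples from unknown matrices $B,B'$ of rank at most $R$. We must distinguish $B=B'$ from $\|B-B'\|_1\ge\epsilon$. In *identity testing*, $B'$ is known.
- In *distance estimation* we must output $\|B-B'\|_1$ to within an additive $\epsilon$.

Algorithms must succeed with probability at least $2/3$.

**Notation.** For matrices, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|$ the spectral norm, and $\sigma_k$ the $k$th singular value. The *mass* of a nonnegative matrix is the sum of its entries. $D_\alpha$ is the diagonal matrix with diagonal $\alpha$, and $d_{TV}$ is total variation distance. Running times count arithmetic operations and singular value decompositions.

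### 1.2 Main Results

Our first two theorems determine the sample complexity of closeness testing.

**Theorem 1.1 (Upper bound).** *Closeness of probability matrices of rank at most $R$ can be tested in time $\mathrm{poly}(M,1/\epsilon)$ with*
$$O\!\left(\frac{MR^{1/3}}{\epsilon^{4/3}}+\frac{M}{\epsilon^2}\right)$$
*samples.*

The matrices need not be symmetric, and their marginals are arbitrary.

#### 1.2.1 Topic Models

An *$R$-topic model* is a matrix $\sum_{z=1}^R w_zp_zp_z^\top$, where $w$ and the $p_z$ are probability vectors. Such matrices are p.s.d. and have nonnegative rank at most $R$. This extra structure does not help the tester.

**Theorem 1.2 (Lower bound).** *For all $2\le R\le M$ and $0<\epsilon\le1/20$, testing closeness of two $R$-topic models requires*
$$\Omega\!\left(\frac{MR^{1/3}}{\epsilon^{4/3}}+\frac{M}{\epsilon^2}\right)$$
*samples.*

At $R=2$ this is the linear bound of [HKKV]. At $R=M$ it is the rate for arbitrary distributions on $M^2$ outcomes [CDVV]. In between, for constant $\epsilon$, the best bounds we can derive from earlier work on general rank $R$ matrices are
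$$\Omega\big(M+(MR)^{2/3}\big)\qquad\text{and}\qquad O\big(\min(M\sqrt R,\,M^{4/3})\big).$$
The term $(MR)^{2/3}$ comes from placing an arbitrary distribution on $R$ rows, and Section 2 explains $M\sqrt R$. At $R=\sqrt M$ these bounds are $M$ and $M^{5/4}$, and the correct answer is $M^{7/6}$.

#### 1.2.2 Testing vs. Learning

For unstructured distributions, estimating an $\ell_1$ distance is cheaper than learning by a logarithmic factor [VV1, JHW]. Accordingly, placing an arbitrary distribution on $R$ rows gives a lower bound that is logarithmically smaller than $MR/\epsilon^2$. We show that for low rank matrices the saving disappears.

**Theorem 1.3 (Estimation costs as much as learning).** *For every $\delta\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $M$. Let*
$$2\le R\le M^{1/2-\delta},\qquad 0<\epsilon\le c/\sqrt{\min(R,\log M)}.$$
*Estimating, to within $\epsilon$, the $\ell_1$ distance from a p.s.d. probability matrix of rank at most $R$ to the uniform matrix requires $cMR/\epsilon^2$ samples.*

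This is tight, since $O(MR/\epsilon^2)$ samples suffice to learn the matrix (Lemma A.3). We do not determine the cost of estimation for larger $R$ or $\epsilon$. The resulting picture for $R\ge2$, up to constant factors, is as follows.

| Task | Samples | Source |
|---|---|---|
| Identity testing | $M/\epsilon^2$ | [HKKV, VV2]; see Appendix B |
| Closeness testing | $MR^{1/3}/\epsilon^{4/3}+M/\epsilon^2$ | Theorems 1.1 and 1.2 |
| Distance estimation | $MR/\epsilon^2$ | Theorem 1.3, in its range |
| Learning | $MR/\epsilon^2$ | [JO] and Lemma A.3 |

The hard instances for both lower bounds satisfy the hypotheses of the recovery theorem of [HKKV], with the most favorable value $w_{min}=1/R$ of its parameter (Lemma A.4).

### 1.3 Related Work

**Low Rank Recovery.** Jain and Orlitsky [JO] removed the p.s.d. assumption of [HKKV]. They gave an efficient learner using $O(MR\epsilon^{-2}\log^2(R/\epsilon))$ samples, and a lower bound of $\Omega(MR/\epsilon^2)$. Tang et al. [TCKTZ] study estimation for multiview distributions. Our use of Pietsch factorization on sparse counts follows [LLV, JO], and Lemma 3.1 adapts an argument of Gittens and Tropp [GT].

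**Distribution Testing.** Closeness testing on $n$ outcomes takes $\Theta(n^{2/3}\epsilon^{-4/3}+\sqrt n\,\epsilon^{-2})$ samples [BFRSW, V, CDVV]. The lower bounds hide informative collisions among collisions of heavy elements. We borrow this idea; the work is in realizing both the signal and the heavy elements with only $R$ topics. Our tester ends with the splitting reduction of Diakonikolas and Kane [DK]. Moment matching, used for Theorem 1.3, is standard in functional estimation [CL, WY], where it is usually applied to independent coordinates.

**Random Graphs.** Two-sample tests for inhomogeneous random graphs, without a rank constraint, are studied in [GGCL, D]. Lemma B.2 concerns a noisy random intersection graph, and replaces its latent structure one piece at a time, as in [BBN]. Theorem 1.3 compares two planted models; [RSWY] prove lower bounds for such comparisons against low degree polynomials. Our argument applies to all algorithms. It combines the cavity method (see [EKJ]) with the passage from second moments to posterior overlaps (see [BMVVX]).

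## 2 Testing Algorithm

Let $S=(B+B')/2$, which has rank at most $r=2R$ and from which we can sample. Given a positive probability matrix $U$, split each outcome $(i,j)$ into $\lceil M^2U_{ij}\rceil$ equally likely pieces. A standard collision tester then needs $O(M\sqrt{F(U)}/\epsilon^2)$ samples, where
$$F(U)=\sum_{i,j}S_{ij}^2/U_{ij}.$$
So the task is to find a matrix $U$ that is large wherever $S$ is large.

The obvious choice is the product of the row marginal $\rho$ and the column marginal $\kappa$ of $S$. By Cauchy–Schwarz, $\|D_\rho^{-1/2}SD_\kappa^{-1/2}\|\le1$, where zero rows and columns are omitted. Hence
$$\sum_{i,j}\frac{S_{ij}^2}{\rho_i\kappa_j}\le r. \tag{1}$$
This leads to $O(M\sqrt R/\epsilon^2)$ samples. We improve on it by first spending $O(dM)$ samples to obtain $F(U)=O(1+r/d)$. This is useful even when $d\ll r$, where learning $S$ is impossible. Balancing $dM$ against $M\sqrt{r/d}/\epsilon^2$ gives the theorem.

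A truncated SVD should achieve this value of $F$, since the normalized noise ought to have norm $O(1/\sqrt d)$. There are two obstacles.

1. Sparse counts have outlying singular values, caused by rows that we cannot identify. We reweight the rows until few outliers remain.
2. The estimate is then accurate only on most entries, and the remaining entries can dominate $F$. We add up estimates from batches of geometrically varying sizes, so that each handles most of what the smaller ones miss.

> **Algorithm 1.** *Input:* $N=dM$ samples from $S$, with $d\ge1$ an integer. Let $A=80$.
>
> **Step 1 (Normalize).** Let $X$ be the count matrix divided by $N$, and let $m_i,n_j$ be the row and column counts. Put $\hat\rho_i=(m_i+d)/N$, $\beta_j=(n_j+d)/N$ and $Y=XD_\beta^{-1/2}$.
>
> **Step 2 (Reweight and truncate).** Start with the uniform probability vector $\alpha$, and let $\theta=1/(8M^2)$. Repeat $\lceil16M^2\log M\rceil+1$ times: let $\Pi$ project onto the top $2r$ left singular vectors of $D_\alpha^{-1/2}Y$, put $\ell_i=\Pi_{ii}/(2r)$, and update
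> $$\alpha_i\leftarrow(1-\theta)\alpha_i+\theta(\ell_i+1/M)/2.$$
> Keep the iterate minimizing $\sigma_{2r}(D_\alpha^{-1/2}Y)$. Define $\hat S$ so that $D_\alpha^{-1/2}\hat SD_\beta^{-1/2}$ is the rank $2r$ truncated SVD of $D_\alpha^{-1/2}Y$. (If $2r>M$, take $\alpha$ uniform and $\hat S=X$.)
>
> **Step 3 (Cap the rows).** Put $\gamma=\alpha+\hat\rho$. Form $\tilde S$ by projecting row $i$ of $\hat S$ onto $\{v\ge0:\sum_jv_j\le A^2\gamma_i\}$, in the norm $(\sum_jv_j^2/\beta_j)^{1/2}$. Return $V=\tilde S+\gamma\beta^\top$.

> **Algorithm 2 (The tester).** Let $d=2^h$ be the least power of two with $d\ge R^{1/3}\epsilon^{-4/3}$.
>
> **Step 1.** Put $U_{h+1}=\hat\rho\beta^\top$, where $\hat\rho$ and $\beta$ are computed as above from two separate batches of $M$ samples.
>
> **Step 2.** For $s=h,\dots,0$, run Algorithm 1 on $2^{-s}dM$ fresh samples to get $V_s$, and put $U_s=U_{s+1}+2^{-s}V_s$.
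>
> **Step 3.** Split the outcomes according to $U=U_0/\|U_0\|_1$, and run the tester of Lemma A.1 on fresh samples from $B$ and $B'$.

## 3 Proof of Theorem 1.1

We first analyze Algorithm 1 on samples $(i_t,j_t)_{t\le N}$. Define
$$\bar S_{ij}=\mathbb E[X_{ij}\mid j_1,\dots,j_N]=S_{ij}\frac{n_j}{N\kappa_j},\qquad \Xi=(X-\bar S)D_\beta^{-1/2},\qquad \bar\rho_i=\rho_i+\frac1M,$$
with $\bar S_{ij}=0$ if $\kappa_j=0$. The matrix $\bar S$ has rank at most $r$.

Fix a deterministic probability vector $w\ge\bar\rho/4$, which is used only in the analysis. Put $a_i=\sqrt{w_i/\bar\rho_i}$ and
$$\Gamma=\max\{\|\Xi^\top x\|_2:\ |x_i|\le a_i\text{ for all }i\}.$$

### 3.1 Bounding the noise

**Lemma 3.1.** $\mathbb E\,\Gamma\le6/\sqrt d$.

*Proof.* Given the $j_t$, the $i_t$ are independent. Symmetrizing with independent signs $\zeta_t$ gives
$$\mathbb E\,\Gamma\le\frac2N\,\mathbb E\sup_{\|y\|_2\le1}\sum_i|f_i(y)|,\qquad f_i(y)=a_i\sum_{t:\,i_t=i}\zeta_t\frac{y_{j_t}}{\sqrt{\beta_{j_t}}}.$$
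Now fix the whole sample. The $f_i$ are independent symmetric random linear forms. Center the terms $|f_i(y)|$, symmetrize over $i$, and remove the absolute values by the contraction principle [LT]. This yields
$$\mathbb E_\zeta\sup_y\sum_i|f_i(y)|\le\sup_y\sum_i\mathbb E_\zeta|f_i(y)|+2\,\mathbb E_\zeta\sup_y\sum_if_i(y).$$
By Cauchy–Schwarz, the first term is at most
$$\Big(\sum_ia_i^2\Big)^{1/2}\sup_y\Big(\sum_j\frac{n_jy_j^2}{\beta_j}\Big)^{1/2}\le\sqrt{MN}.$$
Since $\beta_j\ge1/M$, the last expectation is at most $(M\sum_ta_{i_t}^2)^{1/2}$. Its mean over the sample is at most $\sqrt{MN}$, because $\sum_i\rho_ia_i^2\le1$. Altogether $\mathbb E\,\Gamma\le6\sqrt{MN}/N$. ∎

Apply Lemma A.2 to $D_a\Xi$, obtaining a probability vector $u$. With $\alpha_i^*=u_i\bar\rho_i/w_i$, we have
$$\|\Xi^\top x\|_2^2\le2\Gamma^2\sum_i\alpha_i^*x_i^2\quad\text{for all }x,\qquad\sum_i\alpha_i^*\le4. \tag{2}$$

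### 3.2 Reweighting

The algorithm does not know $\alpha^*$, but it finds weights that serve the same purpose.

**Lemma 3.2.** *Step 2 produces $\alpha,\hat S$ with $\|D_\alpha^{-1/2}(X-\hat S)D_\beta^{-1/2}\|\le8\Gamma$.*

*Proof.* We may assume $2r\le M$. At any iterate, the range of $\Pi$ contains $r$ orthonormal vectors orthogonal to the columns of $D_\alpha^{-1/2}\bar S$. By (2), each such vector $z$ satisfies
$$\sigma_{2r}(D_\alpha^{-1/2}Y)^2\le\|Y^\top D_\alpha^{-1/2}z\|_2^2=\|\Xi^\top D_\alpha^{-1/2}z\|_2^2\le2\Gamma^2\sum_i\frac{\alpha^*_iz_i^2}{\alpha_i}.$$
Let $p=\alpha^*/\|\alpha^*\|_1$. Averaging over the $r$ vectors gives $\sigma_{2r}^2\le16\Gamma^2\sum_ip_i\ell_i/\alpha_i$. It therefore suffices to find an iterate with $\sum_ip_i\ell_i/\alpha_i<4$.

Every iterate is a probability vector with entries at least $1/(2M)$. An update thus multiplies $\alpha_i$ by $1+b_i$, with $|b_i|\le2M\theta\le1/2$. If $\sum_ip_i\ell_i/\alpha_i\ge4$, then $\sum_ip_ib_i\ge\theta$, and the potential $\sum_ip_i\log\alpha_i$ grows by at least $\theta-4M^2\theta^2=1/(16M^2)$. The potential starts at $-\log M$ and is never positive, so this cannot happen in every round. ∎

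### 3.3 One batch handles most entries

**Proposition 3.3.** *The output $V$ of Algorithm 1 has mass $O(1)$. For every fixed probability distribution $\omega$ on $[M]^2$, there is a random set $G\subseteq[M]^2$ with $\mathbb E\,\omega(G^c)\le1/8$ such that, always,*
$$\sum_{(i,j)\in G}S_{ij}^2/V_{ij}=O(1+r/d).$$

*Proof.* The vectors $\gamma$ and $\beta$ sum to 3 and 2, so $V$ has mass at most $3A^2+6$.

Take $w=\omega_{\rm row}/2+\bar\rho/4$, where $\omega_{\rm row}$ is the row marginal of $\omega$. Let $I$ be the set of rows satisfying
$$\text{(i) }u_i\le Aw_i,\qquad\text{(ii) }\bar\rho_i\le A\hat\rho_i,\qquad\text{(iii) }\sum_j\bar S_{ij}\le A\bar\rho_i.$$
Let $J$ be the set of columns with $N\kappa_j<A$ or $n_j\ge N\kappa_j/2$. Put $G=I\times J$ if $\Gamma\le6A/\sqrt d$, and $G=\emptyset$ otherwise.

The bound on $\Gamma$ fails with probability at most $1/A$. The rows violating (i) always have $\omega$-mass at most $2/A$. Since $\mathbb E[1/(1+m_i)]\le1/(N\rho_i)$, we have $\mathbb E[\bar\rho_i/\hat\rho_i]\le2$, so a given row violates (ii) with probability at most $2/A$. It violates (iii) with probability at most $1/A$, since $\mathbb E\bar S=S$. By Chebyshev's inequality, a given column lies outside $J$ with probability at most $4/A$. Hence $\mathbb E\,\omega(G^c)\le10/A=1/8$.

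Suppose now that $\Gamma\le6A/\sqrt d$. On $I$ we have $\alpha_i^*\le A^2\gamma_i$, so by (2) the rows $I$ of $D_\gamma^{-1/2}\Xi$ form a matrix of norm $O(\Gamma)$. By Lemma 3.2 and $\gamma\ge\alpha$, the same holds for $D_\gamma^{-1/2}(\hat S-\bar S)D_\beta^{-1/2}$. That matrix has rank at most $3r$, and therefore
$$\sum_{i\in I}\sum_j\frac{(\hat S_{ij}-\bar S_{ij})^2}{\gamma_i\beta_j}=O(r/d).$$
For $i\in I$, conditions (ii) and (iii) place row $i$ of $\bar S$ in the convex set of Step 3. So the same bound holds with $\tilde S$ in place of $\hat S$. Using $\bar S_{ij}^2\le2\tilde S_{ij}^2+2(\bar S_{ij}-\tilde S_{ij})^2$, we obtain
$$\sum_{i\in I}\sum_j\bar S_{ij}^2/V_{ij}\le2\|\tilde S\|_1+O(r/d)=O(1+r/d).$$
This handles the columns with $n_j\ge N\kappa_j/2$, on which $S\le2\bar S$. The other columns of $J$ have $\kappa_j/\beta_j\le A/d$. By (ii) and (1), they contribute at most $A^2r/d$. ∎

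### 3.4 Completing the Proof of Theorem 1.1

Now let $d=2^h$ be as in Algorithm 2. The two factors of $U_{h+1}$ are independent, with $\mathbb E[1/\hat\rho_i]\le1/\rho_i$ and $\mathbb E[1/\beta_j]\le1/\kappa_j$. Thus $\mathbb EF(U_{h+1})\le r$ by (1).

Condition on $U_{s+1}$ and apply Proposition 3.3 with $\omega_{ij}\propto S_{ij}^2/(U_{s+1})_{ij}$. Use $U_s\ge2^{-s}V_s$ on $G$, and $U_s\ge U_{s+1}$ elsewhere. This gives
$$\mathbb EF(U_s)\le\tfrac18\,\mathbb EF(U_{s+1})+O\big(4^s(1+r/d)\big).$$
Unrolling the recursion,
$$\mathbb EF(U_0)\le8^{-h-1}r+O(1+r/d)\sum_{s\ge0}2^{-s}=O(1+r/d).$$
The mass of $U_0$ is $O(1)$, so $F(U)=O(1+r/d)$ with probability at least $0.9$.

Splitting preserves $\ell_1$ distance and produces at most $2M^2$ outcomes. Since $B,B'\le2S$, both split distributions have squared $\ell_2$ norm at most $4F(U)/M^2$. Lemma A.1 therefore applies with $b=O(\sqrt{1+r/d}/M)$. The total number of samples is
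$$O\big(dM+M\sqrt{1+r/d}\,/\epsilon^2\big)=O\big(MR^{1/3}\epsilon^{-4/3}+M\epsilon^{-2}\big).$$
Every step takes polynomial time. ∎

## A Auxiliary Lemmas

**Lemma A.1 ([CDVV]; see also [DK]).** *Let $p,q$ be distributions on $n$ outcomes, with $\|p\|_2,\|q\|_2\le b$ for a given $b$. Then $O(bn/\epsilon^2)$ samples suffice to distinguish $p=q$ from $\|p-q\|_1\ge\epsilon$, in polynomial time and with probability $0.9$.*

**Lemma A.2 (Pietsch factorization; see [LLV]).** *For every real matrix $Z$ there is a probability vector $u$ such that, for all $x$,*
$$\|Z^\top x\|_2^2\le\frac\pi2\Big(\max_{\|y\|_\infty\le1}\|Z^\top y\|_2\Big)^2\sum_iu_ix_i^2.$$

**Lemma A.3 (Standard).** *Ignoring computation, $O(MR/\epsilon^2)$ samples suffice to learn a probability matrix of rank at most $R$ to $\ell_1$ error $\epsilon$.*

*Proof.* The minimum distance estimator has expected error $O(\sqrt{v/N})$, where $v$ is the VC dimension of the sets $\{(i,j):B_{ij}>B'_{ij}\}$ [DL]. The entries of $B-B'$ are quadratic polynomials in $4MR$ variables. By Warren's theorem [W], any $n\ge4MR$ of them have at most $(O(n/MR))^{4MR}$ sign patterns. Hence $v=O(MR)$. ∎

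**Lemma A.4.** *Every p.s.d. probability matrix $B$ of rank at most $R$ can be written as $\mathbb P\mathbb W\mathbb P^\top$, where the $R$ columns of $\mathbb P$ are probability vectors and $\mathbb W$ is p.s.d. with all row sums equal to $1/R$.*

*Proof.* Discard zero rows and columns, and let $\rho=B\mathbf 1>0$. By Cauchy–Schwarz, $B-\rho\rho^\top$ is p.s.d. Its kernel contains both $\ker B$ and $\mathbf 1$. So it equals $ZZ^\top$, where $Z$ has $R-1$ columns, each summing to zero. Let $T$ be an $(R-1)\times R$ matrix with orthonormal rows orthogonal to $\mathbf 1$. For small $t>0$, take $\mathbb P=\rho\mathbf 1^\top+tZT$ and $\mathbb W=\mathbf 1\mathbf 1^\top/R^2+T^\top T/t^2$. ∎

We also use three standard facts about independent uniform signs [Ve]. Let $g,g'$ be independent sign vectors and $K$ a fixed matrix.

- **(S1)** $\mathbb Ee^{\lambda\|Kg\|_2^2}\le\det(I-2\lambda KK^\top)^{-1/2}$ whenever $0\le2\lambda\|K\|^2<1$.
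- **(S2)** $(\mathbb E|g^\top Kg'|^p)^{1/p}\le p\|K\|_F$ for $p\ge2$.
- **(S3)** A sign matrix with at most $M$ rows and columns has squared norm at most $C_0M$ with probability at least $1-2e^{-M}$. Here $C_0\ge1$ is absolute.

## B Sample Complexity Lower Bound for Topic Models

In this section we prove Theorem 1.2.

The term $M/\epsilon^2$ is the usual community detection bound, which we recall. Use words $(i,b)\in[n]\times\{\pm1\}$, with $n=\lfloor M/2\rfloor$, and draw a uniform $g\in\{\pm1\}^n$. Let $B'$ be uniform on pairs of these words. Let $B$ be the even mixture of the two topics $(1\pm\sqrt\epsilon\,bg_i)/(2n)$, so that $\|B-B'\|_1=\epsilon$. By (S1), the likelihood ratio of $N$ samples has second moment
$$\mathbb E\big(1+\epsilon^2\langle g,g'\rangle^2/n^2\big)^N\le(1-2N\epsilon^2/n)^{-1/2}.$$
This is close to 1 unless $N=\Omega(M/\epsilon^2)$.

For the other term, put $\eta=10\epsilon\le1/2$. We may assume that $R$ exceeds a large constant and that $R\eta^2\ge1$, since otherwise $MR^{1/3}\epsilon^{-4/3}=O(M/\epsilon^2)$. For a small absolute constant $c>0$, set
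$$N=cMR^{1/3}\eta^{-4/3},\qquad\mu=N/M^2\le c,\qquad m=\lfloor\sqrt R/2\rfloor,\qquad T=\lfloor R/4\rfloor.$$
Constants in $O(\cdot)$ do not depend on $c$, and $o(1)$ refers to $R\to\infty$ with $c$ fixed.

### B.1 The construction

The instance has two independent parts. The *signal* is a low rank matrix that looks as if its entries were independent, so that it shows itself only through repeated samples of one entry. The *mask* supplies many uninformative repetitions.

**Signal.** Draw independent uniform colorings $\phi_1,\dots,\phi_{2m}:[M]\to[m]$. Define
$$e^t_{ij}=\mathbf 1\{\phi_t(i)=\phi_t(j)\},\qquad k_{ij}=\sum_{t\le m}e^t_{ij},\qquad k'_{ij}=\sum_{t>m}e^t_{ij},$$
$$L_{ij}=\frac{1-\eta+\eta k_{ij}}{M^2},\qquad L'_{ij}=\frac{1-\eta+\eta k'_{ij}}{M^2}.$$

**Mask.** Fix a partition of $[M]$ into classes $A_1,\dots,A_T$ of nearly equal size, so that $|A_z|\le2M/T$. Class $z$ receives $n_z\sim\mathrm{Poi}(N/T)$ *slots*, independently of the other classes. Each slot holds an independent uniform word of $[M]$. Let $p_z$ be the even mixture of a uniform word of $A_z$ and the word in a uniform slot of class $z$. Put
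$$H=\frac1N\sum_{z:\,n_z>0}n_zp_zp_z^\top.$$

In the *far case*, let $\tilde B=L+H$ and $\tilde B'=L'+H$. In the *equal case*, let $\tilde B=\tilde B'=(L+L')/2+H$. Normalizing to mass 1 gives $B$ and $B'$. These are topic models with at most $2m^2+1+T\le R$ topics: one for each color class, the uniform topic, and the $p_z$.

**Lemma B.1.** *In the far case, $\|B-B'\|_1\ge\epsilon$ with probability $1-o(1)$.*

*Proof.* For $i<j$, the variables $k_{ij},k'_{ij}$ are independent $\mathrm{Bin}(m,1/m)$, so they differ with probability at least $1/2$. These events are pairwise independent across pairs. By Chebyshev's inequality, $\|L-L'\|_1\ge0.4\eta$ with probability $1-o(1)$.

Each of $L,L'$ has mass at least 1 and expected mass at most $1+\eta m/M$. The mass of $H$ is $\mathrm{Poi}(N)/N$. So with probability $1-o(1)$, the masses $Z,Z'$ of $\tilde B,\tilde B'$ satisfy $|Z-Z'|\le0.1\eta$ and $Z\le3$. Then
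$$\|B-B'\|_1\ge\big(\|L-L'\|_1-|Z-Z'|\big)/Z\ge\eta/10.\qquad∎$$

We give the tester Poisson samples with intensities $N\tilde B/2$ and $N\tilde B'/2$. With probability $1-o(1)$, these provide at least $N/4$ independent draws from each of $B$ and $B'$. The matrices are symmetric, so we may record samples as unordered pairs.

Pool the samples, and give each a *mark* $\pm1$ recording which matrix it came from. The pooled intensity is the same in both cases. Thus the data in the equal case is distributed as the data in the far case with all marks replaced by independent uniform signs.

### B.2 The signal looks unstructured

**Lemma B.2.** *Replace the variables $e^t_{ij}$, for $i<j$ and $t\le2m$, by independent $\mathrm{Ber}(1/m)$ variables. The law of the data in the far case changes by $O(c^{3/2})+o(1)$ in total variation.*

*Proof.* We replace one coloring $\phi=\phi_t$ at a time, conditioning on the other layers. It suffices to consider the samples from $L$ and $L'$, and to show that one replacement costs $O(c^{3/2}/m+1/M)$.

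The affected count at $\{i,j\}$ has law $Q_e=\mathrm{Poi}(\lambda_{ij}+\mu\eta e)$, where $e=e^t_{ij}$ and $\lambda_{ij}\ge\mu/2$. After replacement its law is $Q=(1-1/m)Q_0+Q_1/m$. Put $\tilde e_{ij}=e^t_{ij}-1/m$. Then $Q_e/Q=1+\tilde e_{ij}f_{ij}$, where $f_{ij}=(Q_1-Q_0)/Q$ has mean zero under $Q$ and
$$\mathbb E_Qf_{ij}^2\le2\chi^2(Q_1\|Q_0)\le2(e^{2\mu\eta^2}-1)\le8\mu\eta^2=:\tau.$$
Our parameters give $\tau M\le17c\,m^{2/3}\le m^{2/3}\le M^{1/3}$.

Let $\mathcal G$ be the event that every color class of $\phi$ has size at most $2M/m$. By a Chernoff bound, $\Pr[\mathcal G^c]\le Me^{-\sqrt M/3}$. For a set $F$ of edges of the complete graph on $[M]$, define
$$\psi(F)=\mathbb E\prod_{ij\in F}\tilde e_{ij},\qquad\psi_{\mathcal G}(F)=\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{ij\in F}\tilde e_{ij}\Big].$$
The part of the likelihood ratio coming from $\mathcal G$ is $\sum_F\psi_{\mathcal G}(F)\prod_{ij\in F}f_{ij}$, and its terms are orthogonal. Hence the replacement costs at most
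$$\Pr[\mathcal G^c]+\Big(\sum_{F\ne\emptyset}\tau^{|F|}\psi_{\mathcal G}(F)^2\Big)^{1/2}. \tag{3}$$
We split the sum at $|F|=D:=M^{2/5}$.

*Large edge sets.* Let $\phi'$ be an independent copy of $\phi$. Let $v_a\in\mathbb R^m$ be the $a$th basis vector minus $\mathbf 1/m$, so that $\tilde e_{ij}=\langle v_{\phi(i)},v_{\phi(j)}\rangle$. Then
$$2\sum_{i<j}\tilde e_{ij}\tilde e'_{ij}\le\Big\|\sum_iv_{\phi(i)}v_{\phi'(i)}^\top\Big\|_F^2\le\sum_{a=1}^m\|y_a\|_2^2,\qquad y_a=\sum_{i:\,\phi(i)=a}v_{\phi'(i)}.$$
Given $\phi\in\mathcal G$, the $y_a$ are independent. Each is a sum of $n\le2M/m$ independent centered vectors of norm at most 1. McDiarmid's inequality gives $\Pr[\|y_a\|_2>\sqrt n+x]\le e^{-x^2/(2n)}$. Since $\tau n=o(1)$, it follows that $\mathbb Ee^{\tau\|y_a\|_2^2}\le e^{O(\tau n)}$. Therefore
$$\sum_F(2\tau)^{|F|}\psi_{\mathcal G}(F)^2=\mathbb E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\prod_{i<j}(1+2\tau\tilde e_{ij}\tilde e'_{ij})\Big]\le e^{O(\tau M)}.$$
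So the sets with $|F|>D$ contribute at most $2^{-D}e^{O(M^{1/3})}\le M^{-3}$ to the sum in (3).

*Small edge sets.* There are at most $M^{2D}$ of these, and $\psi_{\mathcal G}^2\le2\psi^2+2\Pr[\mathcal G^c]^2$. We may thus replace $\psi_{\mathcal G}^2$ by $2\psi^2$, at an additive cost of $M^{-3}$.

The function $\psi$ is multiplicative over connected components, and vanishes if $F$ has a vertex of degree one. With $\zeta$ a primitive $m$th root of unity, write
$$\tilde e_{ij}=\frac1m\sum_{a=1}^{m-1}\zeta^{a(\phi(i)-\phi(j))}.$$
This shows that $m^{|F|}\psi(F)$ counts the nowhere-zero $\mathbb Z_m$-flows on $F$. A connected graph on $v$ vertices has $m^{|F|-v+1}$ flows in all, so $0\le\psi(F)\le m^{1-v}$.

A nonempty connected $F$ that contributes has $3\le v\le|F|\le D$, and in particular $\tau v\le1$. The sum of $\tau^{|F|}\psi(F)^2$ over such $F$ is at most
$$\Sigma:=\sum_{3\le v\le D}\frac{M^v}{v!}\,m^{2-2v}\sum_{l\ge v}\frac{(\tau v^2/2)^l}{l!}\le m^2\sum_{v\ge3}\Big(\frac{7\tau M}{m^2}\Big)^v=O(c^3/m^2).$$
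Here we used $\sum_{l\ge v}x^l/l!\le e^xx^v/v!$ and $v!\ge(v/e)^v$. By multiplicativity, the sum over all nonempty small $F$ is at most $e^\Sigma-1=O(c^3/m^2)$.

Thus (3) is $O(c^{3/2}/m+1/M)$, as required. ∎

### B.3 The mask supplies repetitions

An *echo* at $\{i,j\}$ consists of two samples at that pair, with independent uniform marks. Put $\nu=\mu R/(2000M)\le\mu$.

**Lemma B.3.** *Up to total variation $o(1)$, the samples from $H$ are the union of two independent collections. The first consists of $\mathrm{Poi}(\nu)$ echoes at each pair $i<j$, independently across pairs. The second has independent uniform marks.*

*Proof.* The samples from $H$ have uniform marks and pooled intensity $\sum_zn_zp_zp_z^\top$. They can be generated by letting each slot of class $z$ independently produce:

- $\mathrm{Poi}(1/4)$ pairs of two uniform words of $A_z$;
- $\mathrm{Poi}(1/2)$ pairs of its own word and a uniform word of $A_z$;
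- $\mathrm{Poi}(1/4)$ pairs of its own word and the word of a uniform *partner* slot of class $z$.

To choose the partners, let each slot also issue $\mathrm{Poi}(1)$ tickets, and shuffle the tickets within each class. Given the numbers of slots and tickets, the owners of successive tickets are independent and uniform. They can therefore serve as the partners, unless the tickets run out. By Chernoff bounds, some class runs out with probability at most $Te^{-\Omega(N/T)}=o(1)$, since $N/T\ge cR^{1/3}$. In that event we drop the pairs left without a partner.

The slots, labeled by their words, productions and ticket counts, form a Poisson process. Call a slot *special* if it issues no tickets and produces exactly two pairs, both of the second kind and with the same word of $A_z$. The special slots form a Poisson process independent of the other slots, and they do not affect the other slots' samples.

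Each special slot produces an echo. For $j\in A_z$, the rate of these echoes at $\{i,j\}$ is at least
$$\frac NT\cdot\frac1M\cdot\frac{e^{-2}}8\cdot\frac1{|A_z|^2}\ge\frac{\mu T}{32e^2M}\ge\nu.$$
Thin this process to rate exactly $\nu$, and put all other samples in the second collection. ∎

### B.4 Completing the Proof of Theorem 1.2

**Lemma B.4.** *Fix $i<j$. Consider the samples at $\{i,j\}$ from the independent signal of Lemma B.2, together with $\mathrm{Poi}(\nu)$ echoes, in random order. Their law has $\chi^2$-divergence $O(\eta^4\mu^3M/R)$ from the law obtained by making all marks independent and uniform.*

*Proof.* Write $k,k'$ for $k_{ij},k'_{ij}$. Given these, the number $l$ of signal samples is $\mathrm{Poi}(\lambda)$, and their marks are independent with mean $y$, where
$$\lambda=\mu\big(2-2\eta+\eta(k+k')\big),\qquad\lambda y=\mu\eta(k-k').$$
We have $\mu\le\lambda\le\mu(2+k+k')$ and $|y|\le\min(1,\eta|k-k'|)$. Exchanging $k$ and $k'$ preserves $\lambda$ and negates $y$.

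The total number $n$ of samples has the same law in both experiments. So the divergence is the average over $n$ of the divergence of the marks from uniform. For $n\le1$ this is zero by symmetry.

For $n=2$, only the product of the two marks can be biased. Its conditional mean, multiplied by $\Pr[n=2]$, is
$$e^{-\nu}\,\mathbb E[e^{-\lambda}\lambda^2y^2/2]\le\mu^2\eta^2.$$
The echoes ensure that $\Pr[n=2]\ge\nu e^{-\nu-2\mu}\ge\nu/2$. This case therefore contributes at most $2\mu^4\eta^4/\nu=O(\eta^4\mu^3M/R)$.

For $n\ge3$, convexity lets us reveal the unordered pair $\{k,k'\}$ and which samples came from the signal. The sign of $y$ remains uniform. The divergence of the marks is then $\sum_{q\ge1}\binom l{2q}y^{4q}$, which vanishes for $l\le1$ and is at most $2^ly^4$. If $l=2$, at least one echo must be present. The contribution is thus at most
$$\mathbb E\big[y^4\big((2\lambda)^3e^\lambda/6+2\lambda^2\nu\big)\big]=O(\eta^4\mu^3).$$
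The last step holds because the moment generating function of $\mathrm{Bin}(m,1/m)$ is bounded by that of $\mathrm{Poi}(1)$. ∎

*Proof of Theorem 1.2.* Let $\mathcal A$ be the law of the data in the far case. Let $\mathcal A^*$ be its law after the modifications of Lemmas B.2 and B.3. Let $\mathcal R$ be the operation that redraws all marks uniformly, so that the equal case has law $\mathcal R\mathcal A$.

Under $\mathcal A^*$, the diagonal signal samples and the second collection of Lemma B.3 have uniform marks and are independent of the rest. The rest is independent across pairs, and the divergences in Lemma B.4 sum to $O(\eta^4\mu^3M^3/R)=O(c^3)$. Hence $d_{TV}(\mathcal A^*,\mathcal R\mathcal A^*)=O(c^{3/2})$, and
$$d_{TV}(\mathcal A,\mathcal R\mathcal A)\le2\,d_{TV}(\mathcal A,\mathcal A^*)+d_{TV}(\mathcal A^*,\mathcal R\mathcal A^*)=O(c^{3/2})+o(1).$$
By Lemma B.1, a tester using at most $N/4$ samples from each matrix would make this distance at least $1/3-o(1)$. For small $c$ this is a contradiction. ∎

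## C Proof of Theorem 1.3

We give each word a hidden direction and a hidden length, and compare two laws for the lengths that share many moments. The entries are dependent, so moment matching cannot be applied entry by entry. Instead we change the law of one length at a time. The remaining data reveal so little about the other words that only high moments can expose the change.

### C.1 The construction

Put $r=R-1$, $k=\lceil4/\delta\rceil$ and $u=M^{1-2\delta}\ge r^2$. Constants may now depend on $\delta$, and $o(1)$ refers to $M\to\infty$.

The functions $1,t,\dots,t^{2k},|t|$ are linearly independent on $[-1,1]$. So some finitely supported signed measure annihilates the monomials but not $|t|$. Normalizing its positive and negative parts gives distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same first $2k$ moments and different values $m_0,m_1$ of $\mathbb E|t|$.

Put $a=8\epsilon/|m_1^2-m_0^2|$ and $\Lambda=\min(\sqrt r,3\sqrt{\log M})$. If the constant $c$ in the theorem is small enough, then $a\Lambda\le1/2$.

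Under hypothesis $b\in\{0,1\}$, draw $\xi_1,\dots,\xi_M$ independently from $\nu_b$. Independently, draw uniform vectors $g_1,\dots,g_M\in\{\pm1\}^r$, conditioned on
$$|\langle g_i,g_j\rangle|\le\Lambda\sqrt r\quad\text{for all }i\ne j. \tag{4}$$
By Hoeffding's inequality, (4) has probability $1-o(1)$. For the same reason, given all the other vectors, each $g_v$ is uniform on at least half of the cube. Define
$$x_{ij}=\frac{a\,\xi_i\xi_j\langle g_i,g_j\rangle}{\sqrt r},\qquad\tilde B_{ij}=\frac{1+x_{ij}}{M^2}.$$
This matrix is positive and p.s.d., and has rank at most $R$ and mass $Z\ge1$. Let $B=\tilde B/Z$.

**Lemma C.1.** *Under hypothesis $b$, with probability $1-o(1)$, the distance of $B$ from uniform is $a(\kappa_rm_b^2+o(1))$, where $\kappa_r\ge1/\sqrt3$ depends only on $r$.*

*Proof.* We may ignore the conditioning (4). Let $\kappa_r=\mathbb E|\langle g_1,g_2\rangle|/\sqrt r$. The variable $\langle g_1,g_2\rangle/\sqrt r$ has second moment 1 and fourth moment at most 3, so $\kappa_r\ge1/\sqrt3$ by Hölder's inequality.

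The average of $|x_{ij}|$ over $i\ne j$ has mean $a\kappa_rm_b^2$. Its variance is $O(a^2/M)$, because disjoint pairs are independent. The diagonal contributes at most $a\sqrt r/M$ to the distance. Normalization changes the distance by at most $Z-1$, whose mean is at most $a\sqrt r/M$. ∎

The values $a\kappa_rm_b^2$ differ by more than $4\epsilon$, so an estimator distinguishes the hypotheses.

Set $s=1/(8C_0)$, $N=sMr/a^2$ and $\mu=N/M^2$. We give the estimator independent counts $\mathrm{Poi}(\mu(1+x_{ij}))$ for all ordered pairs. With probability $1-o(1)$, these provide at least $N/2=\Omega(MR/\epsilon^2)$ samples from $B$. It remains to show that the two laws of the counts have total variation distance $o(1)$.

On any set of entries, let $\mathcal L_x$ be the likelihood ratio of the counts against independent $\mathrm{Poi}(\mu)$ counts. With $\mathbb E_0$ denoting expectation under the latter,
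$$\mathbb E_0[\mathcal L_x\mathcal L_{x'}]=\exp\Big(\mu\sum x_{ij}x'_{ij}\Big), \tag{5}$$
where the sum runs over that set.

### C.2 The overlap of two posterior draws

Fix a word $v$. Suppose $\xi_i\sim\nu_1$ for $i<v$ and $\xi_i\sim\nu_0$ for $i>v$. Let $\mathcal D$ denote the counts outside row and column $v$, and let $\vartheta=(\xi_i,g_i)_{i\ne v}$. The joint law of $(\vartheta,g_v,\mathcal D)$ does not involve $\xi_v$.

Let $(\vartheta,g_v)$ and $(\vartheta',g_v')$ be independent draws from the posterior given $\mathcal D$. Define the $r\times r$ matrix
$$Q=\sum_{i\ne v}\xi_i\xi_i'\,g_ig_i'^\top.$$

**Lemma C.2.** $\Pr\big[\|Q\|_F^2>96\,C_0Mu\big]\le e^{-4u}$.

*Proof.* Let $\pi$ be the prior of $\vartheta$. It has density at most 2 relative to the product prior without the conditioning (4). Let $G$ be the matrix with rows $g_i$, $i\ne v$. The marginal law of $\vartheta$ is $\pi$, so by (S3), $\|G\|^2>C_0M$ has probability at most $4e^{-M}$. It remains to bound the probability of
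$$\mathcal E=\{\|Q\|_F^2>96\,C_0Mu,\ \|G\|^2\le C_0M\}.$$

Let $\bar{\mathcal L}=\mathbb E_\pi\mathcal L_x$ be the likelihood ratio of $\mathcal D$. The triple $(\vartheta,\vartheta',\mathcal D)$ has density $\mathcal L_x\mathcal L_{x'}/\bar{\mathcal L}$ relative to $\pi\otimes\pi$ and the reference counts. The event $\bar{\mathcal L}<e^{-5u}$ has probability at most $e^{-5u}$. On the entries of $\mathcal D$, the exponent in (5) equals $s\|Q\|_F^2/M$. Therefore
$$\Pr[\mathcal E]\le e^{-5u}+e^{5u}\,\mathbb E_{\pi\otimes\pi}\big[\mathbf 1_{\mathcal E}\,e^{s\|Q\|_F^2/M}\big]\le e^{-5u}+e^{-7u}\,\mathbb E_{\pi\otimes\pi}\big[\mathbf 1\{\|G\|^2\le C_0M\}\,e^{2s\|Q\|_F^2/M}\big].$$
Pass to the product priors, at the cost of a factor 4, and condition on $\vartheta$ and the $\xi'_i$. The $r$ columns of $Q$ are then the images of independent sign vectors under $K=G^\top\mathrm{diag}(\xi_i\xi_i')$. When $\|G\|^2\le C_0M$, we have $(4s/M)\|K\|^2\le1/2$. So (S1) bounds the last expectation by $4\cdot2^{r^2/2}\le4e^u$.

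The total probability is at most $4e^{-M}+e^{-5u}+4e^{-6u}\le e^{-4u}$. ∎

### C.3 Changing one length

**Lemma C.3.** *Changing the law of $\xi_v$ from $\nu_0$ to $\nu_1$ changes the law of all the counts by $O(M^{-2})$ in total variation.*

*Proof.* Given $\mathcal D$, let $\Delta$ be the difference between the two conditional likelihood ratios of the counts in row and column $v$. The total variation distance is at most $(\mathbb E_{\mathcal D}\mathbb E_0\Delta^2)^{1/2}$. Writing $\bar\nu=\nu_1-\nu_0$ and applying (5),
$$\mathbb E_{\mathcal D}\mathbb E_0\Delta^2=\mathbb E\iint\exp\Big(tt'\,W+(tt')^2\,\frac{sr^2}M\Big)\,d\bar\nu(t)\,d\bar\nu(t'),\qquad W=\frac{2s}M\,g_v^\top Qg_v'.$$
The Taylor terms of the exponential of order below $k$ are polynomials of degree at most $2k$ in $t$, so $\bar\nu$ annihilates them. With $Y=|W|+sr^2/M$, it follows that
$$\mathbb E_{\mathcal D}\mathbb E_0\Delta^2\le4\,\mathbb E\sum_{p\ge k}Y^p/p!.$$

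We always have $|W|\le2sr^2$, and hence $Y\le3u$. The exceptional event of Lemma C.2 therefore contributes at most $4e^{3u}e^{-4u}$.

Outside that event, $\|Q\|_F/M=O(M^{-\delta})$. Given $\vartheta,\vartheta'$ and $\mathcal D$, the pair $(g_v,g_v')$ has density at most 4 relative to independent uniform sign vectors. By (S2), the conditional $p$th moment of $Y$ is at most $(CpM^{-\delta})^p$, for an absolute constant $C$. This part contributes at most
$$4\sum_{p\ge k}(CeM^{-\delta})^p=O(M^{-\delta k})=O(M^{-4}).$$
Taking square roots proves the lemma. ∎

Applying Lemma C.3 for $v=1,\dots,M$ shows that the laws of the counts under the two hypotheses have total variation distance $O(1/M)$. Together with Lemma C.1, this proves Theorem 1.3. ∎
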